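# The Fidelity Cost of Nondeterminism in High-Dimensional Training of ReLU Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

An adversary who holds a model's training data, example order and initialization can try to steal it by training again. Jagielski et al. found that GPU nondeterminism alone costs this adversary about as much fidelity as a new initialization. We prove this effect in the standard high-dimensional model of one-pass SGD, where a fixed, nondegenerate ReLU architecture learns a low-dimensional task padded with $d$ Gaussian coordinates. We model rounding as independent Gaussian noise of relative size $\varepsilon=o(d^{-1/2})$ per step, so that its sum over training vanishes.

The outcome is governed by $N=\varepsilon d^{3/2}$. If $N\to0$, two runs with the same seeds agree on almost all inputs. If $N\to\infty$, they disagree on a constant fraction of inputs, and this fraction does not depend on $\varepsilon$. While training stays bounded and uniformly nondegenerate, the fraction approaches, exponentially fast, the disagreement caused by redrawing the high-dimensional first-layer weights. We verify these conditions for all times for bias-free two-layer binary classifiers with fixed output weights, weight decay and symmetric inputs. With smooth activations the effect disappears.

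For $N\to\infty$ we also determine the adversary's query complexity up to a logarithm. Any $o(N)$ bits about the victim are useless, while $O(N\log d)$ labels give fidelity arbitrarily close to 1, given unbounded computation.

## 1 Introduction

Model extraction has two objectives. An *accurate* copy solves the victim's task, and a *high-fidelity* copy also repeats the victim's mistakes. Jagielski et al. [1] argued that the second objective is out of reach for attacks that train their copy, and this argument motivated their direct recovery of weights.

Their main evidence was an experiment on Fashion-MNIST. Retraining with the victim's batch order and a new initialization gave 93.2% fidelity. Using the victim's initialization as well, so that only GPU nondeterminism remained, gave 93.7%. Related observations have since been made for image classifiers [2] and language models [3].

This is puzzling, because rounding changes the weights by an amount millions of times smaller than reinitialization does. The experiment also leaves the security question open. It shows that one attack fails, but a better use of the same knowledge, perhaps with a few queries, might succeed.

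We address both questions in the high-dimensional model of online SGD [4–6]. The cause is the jump in the derivative of the ReLU. Two nearby runs occasionally place an example on opposite sides of a neuron's kink. Their updates then differ by a full gradient step, however close they were, and this makes the next such event more likely.

Under the modeling and nondegeneracy assumptions of Section 2, our contributions are as follows.

- We locate the precision threshold for reproducibility at $\varepsilon\asymp d^{-3/2}$. Above it, same-seed disagreement has a positive limit independent of $\varepsilon$.
- We prove that this limit converges to the disagreement caused by reinitialization, provided training stays in a compact nondegenerate region.
- We bound the fidelity of every adversary who knows the seeds, and show that $o(N)$ label queries do not improve it.
- We give an attack, not computationally efficient, that matches this query bound up to a factor $\log d$.

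| Activation | $N=\varepsilon d^{3/2}$ | Limiting same-seed disagreement | Labels needed for fidelity near 1 |
|---|---|---|---|
| ReLU | $N\to0$ | 0 | none |
| ReLU | $N\to\infty$, $N=o(d)$ | positive, independent of $\varepsilon$ | $\Omega(N)$ and $O(N\log d)$ |
| Smooth | $N=o(d)$ | 0 | none |

*Table 1: Results for an adversary who knows the data, its order and the initialization.*

## 2 Preliminaries

**Data.** An example is a pair $(x,y)$ with $x=(s,\xi)$ and $y\in[K]$. The pair $(s,y)$ has any fixed law in which $s$ is finite-dimensional and sub-Gaussian. The vector $\xi\sim\mathcal N(0,I_d)$ is independent of it, and $d\to\infty$. Up to a rotation, this covers Gaussian inputs labeled by a teacher that uses finitely many directions, and finite mixtures of identity-covariance Gaussians.

**Networks.** Fix a fully connected ReLU architecture with $m$ hidden neurons, $k$ of them in the first layer. The first-layer pre-activations are
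$$z=u+Vs+b,\qquad u=U\xi,\qquad U\in\mathbb R^{k\times d}.$$
The vector $\theta$ collects all trainable parameters other than $U$. Its dimension does not depend on $d$, and any parameter outside $U$ may instead be frozen. Write $w=(U,\theta)$, and let $\mathcal O_w(x)$ be the predicted label, with ties going to the smallest index. For the softmax cross-entropy loss $\ell$, put $g=\nabla_u\ell$ and $h=\nabla_\theta\ell$.

**Training.** The entries of $U_0$ are independent $\mathcal N(0,1/d)$, and $\theta_0$ is fixed. Training makes $\lfloor Td\rfloor$ steps, each on a fresh example:
$$w_{n+1}=\Big(1-\frac{\beta\eta_n}{d}\Big)w_n-\frac{\eta_n}{d}\nabla_w\ell(w_n;x_n,y_n)+\frac{\varepsilon}{\sqrt d}Z_n. \tag{1}$$
Here $\beta\ge0$ is the weight decay, and $\eta_n=\eta(n/d)$ for a continuous positive schedule $\eta$. The $Z_n$ are independent standard Gaussian arrays that model nondeterministic rounding. Entries of $U$ have size $d^{-1/2}$, so $\varepsilon$ is their relative error. We set $N=\varepsilon d^{3/2}$.

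**Nondegeneracy.** Fixing a pattern $\pi\in\{0,1\}^m$ of active neurons makes every hidden pre-activation an affine function of $z$. Its slope and intercept are polynomials in $\theta$.

**Definition 2.1.** The parameter $\theta$ is *regular* if each of these affine functions either has nonzero slope at $\theta$, or has the zero polynomial as its slope and a nonzero intercept at $\theta$. It is *live* if, for every first-layer neuron $i$, there are a point $z$ and a label $y$ of positive probability such that:

- $z_i=0$ and all other hidden pre-activations are nonzero;
- the loss has a nonzero derivative with respect to the output of neuron $i$.

Both conditions are open. For two-layer networks every $\theta$ is regular. It is live if all labels occur and no neuron sends the same weight to all $K$ logits. At any depth, almost every $\theta$ is regular when all parameters are trained.

**The limit of one run.** The *state* of a run is $(\theta,Q)$, where $Q=UU^\top$. A state is regular if $\theta$ is regular and $Q\succ0$, and live if $\theta$ is live. In the time $t=n/d$, the state converges to the solution of
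$$\dot\theta=-\eta(\beta\theta+\mathbb Eh),\qquad \dot Q=-\eta(AQ+QA^\top)+\eta^2\,\mathbb E[gg^\top], \tag{2}$$
started at $(\theta_0,I)$. Here $u\sim\mathcal N(0,Q)$ and $A=\beta I+\mathbb E[gu^\top]Q^{-1}$.

Let $T^*$ be the lifetime of this solution among regular states. Appendix A proves the convergence and shows that $T^*=\infty$ for two-layer networks. For deeper networks we know only that $T^*>0$.

**Standing assumptions.**

1. The parameter $\theta_0$ is regular and live, and $0<T<T^*$.
2. At $\theta(T)$, the predicted label is not almost everywhere constant in $z$. For almost every $z$, it is locally constant in $(z,\theta)$. The latter condition excludes unstable ties.
3. The noise satisfies $\varepsilon=o(d^{-1/2})$, that is, $N=o(d)$.

By the last assumption, the sum of all rounding errors has vanishing norm.

## 3 Threat Model

### 3.1 Adversarial Goals

As in [1], fidelity is label agreement on the data distribution. We write
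$$\operatorname{dis}(w,w')=\Pr_x[\mathcal O_w(x)\ne\mathcal O_{w'}(x)].$$
The adversary may output any classifier, and seeks to maximize its expected fidelity to the victim.

### 3.2 Adversarial Capabilities

Our adversary is an *insider*. It knows the architecture, the hyperparameters, $w_0$, and all training examples in order. It lacks only the rounding errors $Z_n$.

Two experiments describe what retraining achieves.

- *Twin runs* share $w_0$ and the examples, and have independent rounding errors.
- *Reinitialized runs* also draw independent matrices $U_0$. This redraws all but a bounded number of the parameters.

## 4 Limitations of Extraction by Retraining

We state the results and explain the mechanism here. The proofs are in Appendices B and C.

### 4.1 Vanishing Noise Causes Constant Disagreement

**Theorem 1.** *Under the standing assumptions, there are positive numbers $\Delta_{\rm twin}(T)$ and $\Delta_{\rm init}(T)$, independent of $\varepsilon$, such that the final models satisfy the following.*

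*(a) If $N\to\infty$, then for every $\alpha>0$ there is $c>0$ such that, for large $d$, twin runs satisfy*
$$\Pr\big[\,|\operatorname{dis}(w,w')-\Delta_{\rm twin}(T)|>\alpha\,\big]\le e^{-cN}.$$

*(b) If $N\to0$, the disagreement of twin runs tends to $0$ in probability.*

*(c) The disagreement of reinitialized runs tends to $\Delta_{\rm init}(T)$ in probability.*

The theorem allows any positive schedule $\eta$, however small.

**Intuition.** Rounding alone separates the runs by about $\varepsilon\sqrt d$. At distance $\rho$, an example falls on opposite sides of a kink with probability about $\rho$. Over $d$ steps we therefore expect about $N$ such events, which explains the threshold.

Each event adds about $1/d$ to the squared distance $D$, and events occur at rate $d\sqrt D$ per unit time. This suggests $\dot D\approx\sqrt D$. That equation has many solutions starting from zero, since a solution can wait for any length of time before growing quadratically. We prove that for $N\to\infty$ training selects the solution that leaves zero immediately, and that this solution is unique.

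### 4.2 Rounding Catches Up with Reinitialization

**Theorem 2.** *Under the standing assumptions, $\Delta_{\rm twin}(T)\le\Delta_{\rm init}(T)$. Moreover, fix a compact set $\mathcal K$ of live regular states and numbers $0<\eta_-\le\eta_+$. There is $\kappa>0$, independent of $t$ and $T$, with the following property. If during $[0,t]$ the solution of (2) stays in $\mathcal K$ and $\eta\in[\eta_-,\eta_+]$, and if $t\le T$, then*
$$\Delta_{\rm twin}(T)\ge(1-e^{-\kappa t})^2\,\Delta_{\rm init}(T).$$

Training need not converge. The bound also survives any later phase of training, such as a decay of the learning rate. For the following standard class, we verify all the conditions for all times.

**Corollary 3.** *Let $K=2$, and let $s$ and $-s$ have the same law. Take a bias-free two-layer network of any width, with logit gap $\sum_i a_i\operatorname{ReLU}(z_i)$. Suppose the $a_i$ are frozen, nonzero, and not all of one sign. Let $\beta>0$, let $\eta$ be constant, and let $N=o(d)$. Then the standing assumptions hold for all $T>0$, and there are $c,\kappa>0$ such that, for all $T>0$,*
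$$\Delta_{\rm init}(T)\ge c,\qquad (1-e^{-\kappa T})^2\le\frac{\Delta_{\rm twin}(T)}{\Delta_{\rm init}(T)}\le1 .$$

**Intuition.** The squared distance between two runs changes through a linear term and through an injection from their differing gradients. The injection is increasing and concave in the squared distance. A pair with a fraction $\sigma$ of another pair's squared distance therefore receives at least a fraction $\sigma$ of its injection. The kink makes this inequality strict, so the closer pair catches up.

### 4.3 The Cause Is the Kink

Other small perturbations lead to the same limit, while smoothing the activation removes it.

**Theorem 4.** *(a) Under the standing assumptions, let $\varepsilon=0$. Let two runs be identical except that their first $J$ examples are drawn independently. If $J\to\infty$ and $J=o(d)$, their disagreement tends to $\Delta_{\rm twin}(T)$ in probability.*

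*(b) Replace the ReLU by an activation with bounded first and second derivatives, and drop the conditions of Definition 2.1. Under the remaining assumptions, the disagreement of twin runs tends to $0$ in probability for every $N=o(d)$.*

**Scope.** Our results concern one pass, batch size one, a fixed architecture and Gaussian rounding noise. The constants are not explicit. Theorem 2 compares runs that share the example order. The experiment in [1] also found similar fidelity when that order changed, and we do not prove this further coincidence.

## 5 Extraction with Queries

### 5.1 Few Queries Do Not Help

An insider could do more than retrain once. For example, it could take a vote over many runs, or query the victim to choose among them. Let $F_0$ be the best expected fidelity achievable without queries.

**Theorem 5.** *Under the standing assumptions, let $N\to\infty$. Then*
$$F_0\le\sqrt{1-\Delta_{\rm twin}(T)}+o(1).$$
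*An insider who receives any $o(N)$ bits about the victim has expected fidelity at most $F_0+o(1)$. This includes the answers to $o(N)$ adaptive label queries on arbitrary inputs.*

The proof uses the exponential tail in Theorem 1. Conditioning two runs to give the same $o(N)$ answers is too weak a constraint to change their disagreement.

### 5.2 The Guided Replay Attack

The rounding errors consist of order $d^2$ real numbers. They matter only through the few activation patterns that they change. This suggests an attack in three phases.

- **Enumeration.** List all short sequences of corrections. A correction is a step number together with an activation pattern.
- **Replay.** For each sequence, run (1) without noise. At a corrected step, compute the gradient using the specified pattern.
- **Selection.** Query the victim's labels on random inputs, and return the replay that agrees most often.

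**Theorem 6.** *Under the standing assumptions, for every $\alpha>0$ and large $d$, this attack achieves expected fidelity at least $1-\alpha$ with $O_\alpha((1+N)\log d)$ label queries. It examines $d^{O_\alpha(1+N)}$ replays. If $N\to0$, the uncorrected replay has expected fidelity $1-o(1)$ with no queries.*

## 6 Related Work

Direct extraction attacks [1, 7, 8] use queries without knowledge of the training run. Our bounds measure how much querying remains necessary when that knowledge is available.

Summers and Dinneen [2] observed that a one-bit change in the initialization produces as much variability as larger sources of randomness. Chang et al. [3] report same-seed language models that end almost as far apart as models with different seeds. Shamir et al. [9] found experimentally that smooth activations improve reproducibility.

The closest theory we know is due to Ahn et al. [10]. For worst-case nonsmooth convex objectives, they prove deviation lower bounds that do not shrink with the gradient error. Bassily et al. [11] prove related lower bounds on stability. Both works construct adversarial losses. To our knowledge, the precision threshold, the comparison with reinitialization and the query bounds for ReLU training are new.

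Several ideas in our proofs come from elsewhere. Equations such as (2) go back to Saad and Solla [4], with rigorous treatments in [5, 6]. Square-root growth of the distance between two copies appears in binary recurrent networks [12]. Randomness that survives a vanishing perturbation is known in turbulence as spontaneous stochasticity [13, 14], and selection among solutions of a non-Lipschitz equation was studied in [15].

Convexity of Gaussian correlation maps is familiar from deep random networks [16]. Our comparison argument is a form of contraction in Thompson's metric [17], and our matrix tail bound follows Ahlswede and Winter [18]. Srivastava et al. [19] make training replayable by logging rounding decisions. Our attack instead searches for the activation decisions that differ.

## 7 Conclusion

In the model studied here, nondeterminism gives a ReLU network a secret of about $\varepsilon d^{3/2}$ bits, up to a logarithm. Once this number diverges, the disagreement between retrained copies no longer depends on the precision. Under sustained nondegenerate training, it approaches the disagreement caused by reinitialization. It remains open to treat multiple passes over a fixed dataset, to handle growing widths, and to make guided replay efficient.

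## Appendix A: Formal Statements for Section 2

Positive constants $c,C$ may change from line to line and never depend on $d$ or $\varepsilon$. Primes refer to a second run or a second argument. We use the following standard fact: an extreme eigenvalue of a $C^1$ symmetric matrix path $D(t)$ is locally Lipschitz, with derivative $v^\top\dot Dv$ almost everywhere, for a corresponding unit eigenvector $v$.

Let $g^\pi,h^\pi$ be the gradients computed with a fixed pattern $\pi$, and put $\Lambda=1+|u|+|u'|+|s|$. For fixed $\pi$, the logits are affine in $(u,s)$ with coefficients polynomial in $\theta$. Hence, for bounded $\theta,\theta'$,
$$|g^\pi|\le C,\qquad |h^\pi|\le C\Lambda,$$
$$|(g^\pi,h^\pi)(u,\theta)-(g^\pi,h^\pi)(u',\theta')|\le C\Lambda^2\big(|u-u'|+|\theta-\theta'|\big). \tag{3}$$

**Lemma 1.** *Let $(\theta,Q)$ and $(\theta',Q')$ lie in a compact set of regular states. Let $(u,u')$ be centered and jointly Gaussian, with marginal covariances $Q,Q'$, independent of $(s,y)$. Put $R=\|u-u'\|_{L^2}+|\theta-\theta'|$. Then the actual patterns and gradients satisfy*
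$$\mathbb E[\Lambda^2\mathbf 1\{\pi\ne\pi'\}]\le CR,\qquad \mathbb E[\Lambda(|g-g'|+|h-h'|)]\le CR .$$

*Proof.* We may assume $R$ is small. If the patterns differ, consider an earliest neuron at which they differ. Its pre-activations $p,p'$ are computed with the same pattern of earlier neurons, and $|p|\le|p-p'|$. It suffices to bound this event for each neuron and each fixed pattern.

If the slope is the zero polynomial, then $|p|\ge c$ and $|p-p'|\le CR$, so the event is empty.

Otherwise, write $(u,u')$ as a linear image of a standard Gaussian $\gamma\in\mathbb R^{2k}$. Then $|p-p'|\le CR(1+|s|+|\gamma|)$. After a rotation, $p=a\gamma_1+\mu(s)$, with $a\ge c$ and $|\mu(s)|\le C(1+|s|)$. Put $\Lambda_0=1+|s|+|(\gamma_2,\dots,\gamma_{2k})|$.

On the event, $|p|\le CR(\Lambda_0+|p|)$. Therefore $|p|\le CR\Lambda_0$ and $\Lambda\le C\Lambda_0$. Integrating first over $\gamma_1$ gives the bound $CR\,\mathbb E\Lambda_0^3$. The second claim follows from the first and (3). ∎

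Coupling Gaussians through the square roots of their covariances shows that the right side of (2) is locally Lipschitz on regular states. So (2) has a unique solution up to $T^*$.

The inequality $2\eta|ab|\le\eta^2a^2/2+2b^2$ gives
$$\dot Q\succeq-(2+2\beta\eta)Q+\tfrac12\eta^2\,\mathbb E[gg^\top]. \tag{4}$$
Thus $Q$ cannot become singular in finite time. For two-layer networks, $|g|\le C(1+|\theta|)$ and $|h|\le C|u|+C(1+|\theta|)(1+|s|)$. So the derivative of $|\theta|^2+\operatorname{tr}Q$ is at most $C(1+|\theta|^2+\operatorname{tr}Q)$ on bounded intervals, and $T^*=\infty$.

For two runs that share their examples, stack $U,U'$ into $X\in\mathbb R^{2k\times d}$. Put
$$G=XX^\top=\begin{pmatrix}Q&M\\M^\top&Q'\end{pmatrix},\qquad \mathbf g=(g,g'),\qquad \mathbf A=\operatorname{diag}(A,A').$$
The *joint equation* for $Y=(\theta,\theta',G)$ consists of the equations for $\theta,\theta'$ in (2) and
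$$\dot G=-\eta(\mathbf AG+G\mathbf A^\top)+\eta^2\,\mathbb E[\mathbf g\mathbf g^\top],\qquad \mathbf u=(u,u')\sim\mathcal N(0,G). \tag{5}$$
Write it as $\dot Y=\mathcal B(t,Y)$. By Lemma 1, $\mathcal B$ is continuous wherever both states are regular. It is locally Lipschitz in $Y$ where, in addition, $G\succ0$.

**Lemma 2.** *For every $\delta>0$, the following hold for all $n\le Td$, with probability at least $1-e^{-c_\delta d}$ for large $d$. Both states are within $\delta$ of the solution of (2) at time $n/d$, and*
$$\Big|Y_n-Y_0-\frac1d\sum_{j<n}\mathcal B(j/d,Y_j)\Big|\le\delta .$$

*Proof.* Stop when either state leaves a compact regular neighborhood of the solution on $[0,T]$. Let $\widetilde X$ be the stacked matrix after the gradient step, and let $Z$ be the stacked noise. Expanding (1) gives
$$d(G_{n+1}-G_n)=-\eta_n(2\beta G_n+\mathbf g\mathbf u^\top+\mathbf u\mathbf g^\top)+\eta_n^2\frac{|\xi|^2}{d}\mathbf g\mathbf g^\top+\varepsilon\sqrt d\,(\widetilde XZ^\top+Z\widetilde X^\top)+\varepsilon^2ZZ^\top+O(\Lambda/d).$$
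Gaussian regression gives $\mathbb E[gu'^\top]=\mathbb E[gu^\top]Q^{-1}M$. Also $\mathbb E\big||\xi|^2/d-1\big|=o(1)$ and $\varepsilon^2d=o(1)$.

Together with the update for $\theta$, this shows that $d(Y_{n+1}-Y_n)$ has conditional mean $\mathcal B+o(1)$ and bounded conditional sub-exponential norm. The martingale Bernstein inequality proves the displayed estimate for the stopped process.

The initial Gram matrices are within any fixed distance of $I$ with probability $1-e^{-cd}$. Apply the estimate with a smaller $\delta$. Gronwall's inequality for each separate state then proves the first claim and shows that the process does not stop. ∎

The disagreement of two models is a function of $Y$. By standing assumption 2 and dominated convergence, this function is continuous at every $Y$ whose two states equal $(\theta(T),Q(T))$.

## Appendix B: Formal Statements for Section 4

### B.1 The Runs Separate

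**Lemma 3.** *On a compact set of live regular states there are $c,\rho_0>0$ with the following property. For $0<\rho\le\rho_0$, write $u=u_0+\rho\gamma$, where $u_0\sim\mathcal N(0,Q-\rho^2I)$ and $\gamma\sim\mathcal N(0,I)$ are independent. Then*
$$\mathbb E\operatorname{Cov}(g\mid u_0,s,y)\succeq c\rho I.$$

*Proof.* By compactness, it suffices to work near one state. Fix a unit vector $v$ and an index $i$ with $|v_i|\ge k^{-1/2}$. Let $(z^*,y^*)$ witness liveness for neuron $i$.

On a small ball around $z^*$, the pattern of all other neurons is fixed. For the label $y^*$, the gradient $g$ is Lipschitz on each side of $\{z_i=0\}$. Across this hyperplane only its $i$th coordinate jumps, and the jump has size at least $c$.

Put $z_0=u_0+Vs+b$. Consider the event that $y=y^*$, that $z_0$ lies in the concentric ball of half the radius, and that $|z_{0,i}|\le\rho$. Its probability is at least $c\rho$, because the density of $u_0$ is bounded below on bounded sets.

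On this event, compare the cases $\{|\gamma|\le3,\gamma_i\ge2\}$ and $\{|\gamma|\le3,\gamma_i\le-2\}$. Each has constant probability, and the values of $v\cdot g$ in the two cases differ by at least $c-C\rho$. For small $\rho_0$, the conditional variance is therefore bounded below. ∎

**Lemma 4.** *Let $N\to\infty$ and $0<\tau\le T$. There is $c_\tau>0$ such that, for large $d$, with probability at least $1-e^{-c_\tau N}$, twin runs satisfy $G_n\succeq c_\tau I$ for all $\tau d\le n\le Td$.*

*Proof.* We show that separation is never lost quickly and that it creates further separation.

*Step 1: separation persists.* Let $X,E$ be matrices and let $P$ be an orthogonal projection with $EP=E$. Let $\Pi$ project onto the row space of $X$. Then
$$(X+E)(X+E)^\top\succeq(1-2\operatorname{tr}(\Pi P))XX^\top+\tfrac12EE^\top. \tag{6}$$
Indeed, the left side equals $X(I-P)X^\top+(XP+E)(XP+E)^\top$. Now use $|a+b|^2\ge|b|^2/2-|a|^2$ and $XPX^\top\preceq\operatorname{tr}(\Pi P)XX^\top$.

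After weight decay, apply (6) twice in each training step. For the gradient, $E=-(\eta_n/d)\mathbf g_n\xi_n^\top$ and $P$ projects onto $\xi_n$. For the noise, $E=(\varepsilon/\sqrt d)Z$ and $P$ projects onto the row space of $Z$.

With probability $1-e^{-cd}$, every step has $|\xi_n|^2\ge d/2$ and $ZZ^\top\succeq(d/2)I$. The two traces are then at most $2|\Pi\xi_n|^2/d$ and $2\|Z\Pi\|_F^2/d$. In each case, $\Pi$ is determined before the relevant Gaussian is drawn. So these squared norms are conditionally chi-square with at most $4k^2$ degrees of freedom.

Hence, with probability $1-e^{-cd}$, every trace is at most $1/4$ and their sum is at most $C$. The product of the contraction factors over any range of steps, including weight decay, is then bounded below. We obtain
$$G_n\succeq c_0\Big(n\varepsilon^2I+\frac1d\sum_{j<n}\mathbf g_j\mathbf g_j^\top\Big)\qquad\text{for all }n\le Td. \tag{7}$$

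*Step 2: separation grows.* Fix a compact neighborhood $\mathcal K_0$ of $(\theta_0,I)$ consisting of live regular states. Decreasing $\tau$ only strengthens the lemma. By Lemma 2, we may therefore assume that both states stay in $\mathcal K_0$ until step $\tau d$, except with probability $e^{-cd}$.

Call step $j$ *$\mu$-separated* if both states lie in $\mathcal K_0$ and $G_j\succeq\mu I$, where $\mu\le\rho_0^2$. At such a step, write $\mathbf u$ as a Gaussian vector plus independent noise $\sqrt\mu(\gamma,\gamma')$. Given the first vector and $(s,y)$, the gradients $g,g'$ are independent. Lemma 3 gives
$$\mathbb E[\mathbf g_j\mathbf g_j^\top\mid\text{past}]\succeq c\sqrt\mu\,I .$$

For any fixed window of $W$ steps, it follows that
$$\Pr\Big[\text{all its steps are $\mu$-separated and }\lambda_{\min}\Big(\sum_j\mathbf g_j\mathbf g_j^\top\Big)<c_1W\sqrt\mu\Big]\le2k\,e^{-cW\sqrt\mu}. \tag{8}$$
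To see this, let $B$ bound $|\mathbf g|^2$ on $\mathcal K_0$. Put $H_j=\mathbf g_j\mathbf g_j^\top/B$ at separated steps and $H_j=I$ otherwise. Then $e^{-H_j}\preceq I-H_j/2$. The Golden–Thompson inequality, $\operatorname{tr}e^{S+H}\le\operatorname{tr}(e^Se^H)$ for symmetric matrices, gives inductively
$$\mathbb E\operatorname{tr}e^{-\sum_jH_j}\le2k(1-c\sqrt\mu)^W.$$
Markov's inequality proves (8).

*Step 3: iteration.* After $\lceil\tau d/3\rceil$ steps, (7) gives the lower bound $\mu_0=c_0\tau\varepsilon^2d/3$ for all later $\lambda_{\min}(G_n)$. Note that $\sqrt{\mu_0}$ is of order $N/d=o(1)$.

Apply (8) to the next $\lceil\tau d/3\rceil$ steps, and substitute into (7). All later steps then have the lower bound $\mu_1=c_\tau N/d$, except with probability $2ke^{-c_\tau N}$.

Now put $\mu_i=2^{i-1}\mu_1$. Once the bound $\mu_i$ holds, a window of length
$$W_i=\lceil 2d\sqrt{\mu_i}/(c_0c_1)\rceil$$
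raises it to $2\mu_i$, except with probability $2ke^{-cd\mu_i}$. Continue until the bound exceeds a constant $\mu_*\le\rho_0^2$.

These windows have total length at most $Cd\sqrt{\mu_*}+O(\log d)$, which is at most $\tau d/4$ for small $\mu_*$. Since $N\to\infty$ and $N=o(d)$, all failure probabilities sum to at most $e^{-c_\tau N}$, after decreasing $c_\tau$. ∎

### B.2 Comparing Two Pairs of Runs

Fix a regular state and a bounded measurable vector function $\phi(u,s,y)$. For $0\preceq D\preceq Q$, define
$$\Phi_\phi(D)=\mathbb E\operatorname{Cov}\big(\phi(u_0+\zeta,s,y)\mid u_0,s,y\big),$$
where $u_0\sim\mathcal N(0,Q-D)$ and $\zeta\sim\mathcal N(0,D)$ are independent. Equivalently, $\Phi_\phi(D)=\frac12\mathbb E[(\phi-\phi')(\phi-\phi')^\top]$ when $u,u'$ have cross-covariance $Q-D$.

**Lemma 5.** *The map $\Phi_\phi$ is increasing in the positive semidefinite order. The map $\sigma\mapsto\Phi_\phi(\sigma D)$ is concave on $[0,1]$. In particular, $\Phi_\phi(\sigma D)\succeq\sigma\Phi_\phi(D)$.*

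*Proof.* It suffices to treat scalar $\phi$ and fixed $(s,y)$. Change coordinates so that $Q=I$. Mehler's expansion, with normalized Hermite coefficient tensors $\phi_j$, gives
$$\Phi_\phi(D)=\sum_{j\ge1}\big(\|\phi_j\|^2-\langle\phi_j,(I-D)^{\otimes j}\phi_j\rangle\big).$$
Tensor powers preserve the order of positive semidefinite matrices, which proves monotonicity. Also $I-\sigma D=(I-D)+(1-\sigma)D$. Its tensor powers are polynomials in $1-\sigma$ with positive semidefinite coefficients, so they are convex in $\sigma$. Finally, $\Phi_\phi(0)=0$. ∎

Write $\Phi=\Phi_g$. On a compact set of live regular states, Lemmas 1, 3 and 5 give
$$c\sqrt{\lambda_{\min}(D)}\,I\preceq\Phi(D)\preceq C\sqrt{\|D\|}\,I. \tag{9}$$
If, in addition, $D\succ0$ has bounded condition number, then
$$\Phi(\sigma D)-\sigma\Phi(D)\succeq c(\sqrt\sigma-\sigma)\frac{D}{\sqrt{\|D\|}}\qquad(0\le\sigma\le1). \tag{10}$$

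To prove (10), fix a unit vector $v$ and put $H(\sigma)=v^\top[\Phi(\sigma D)-\sigma\Phi(D)]v/\sqrt{\|D\|}$. By (9), $H(\sigma)\ge c\sqrt\sigma-C\sigma$. This is at least $c\sqrt\sigma/2$ for $\sigma$ up to some constant $\sigma_0\in(0,1)$. On $[\sigma_0,1]$, concavity and $H(1)=0$ give $H(\sigma)\ge H(\sigma_0)(1-\sigma)$. So $H(\sigma)\ge c(\sqrt\sigma-\sigma)$ throughout, which implies (10).

Suppose a solution of the joint equation has both states equal to the solution of (2), and that $M$ is symmetric and positive semidefinite. Then $D=Q-M$ satisfies
$$\dot D=-\eta(AD+DA^\top)+\eta^2\Phi(D), \tag{11}$$
where $\Phi$ is evaluated at the current state.

**Lemma 6.** *Let $D_1,D_2$ solve (11) on an interval, with $0\prec D_i\preceq Q$. Let $\sigma(t)$ be the largest $\sigma\le1$ with $D_1(t)\succeq\sigma D_2(t)$. Then $\sigma$ is nondecreasing. While the state lies in a compact live regular set and $D_2$ has bounded condition number, we have almost everywhere*
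$$\frac{d}{dt}(1-\sqrt\sigma)\le-\frac{c\eta^2}{\sqrt{\|D_2\|}}(1-\sqrt\sigma).$$
*The constant does not depend on the length of the interval.*

*Proof.* The function $\sigma$ is positive and locally Lipschitz. Consider an interior time at which it is differentiable. If $\sigma=1$, its derivative is zero and both claims hold there.

Otherwise, choose $v\ne0$ with $(D_1-\sigma D_2)v=0$. As a function of time, $v^\top(D_1-\sigma D_2)v$ is nonnegative and vanishes at this time, so its derivative vanishes. The linear terms of (11) cancel because $v$ lies in the kernel. Therefore
$$\dot\sigma\,v^\top D_2v=\eta^2v^\top[\Phi(D_1)-\sigma\Phi(D_2)]v\ge\eta^2v^\top[\Phi(\sigma D_2)-\sigma\Phi(D_2)]v .$$
Lemma 5 shows that this is nonnegative, and (10) gives the rate. ∎

Call a solution of the joint equation *separating* if it starts with $\theta=\theta'=\theta_0$ and $Q=Q'=M=I$, and has $G(t)\succ0$ for every $t\in(0,T]$.

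**Lemma 7.** *There is at most one separating solution. Its block $M$ is symmetric and positive definite.*

*Proof.* Both states equal the unique solution of (2).

*Symmetry.* Put $S=(M-M^\top)/2$ and $\bar u=(u+u')/2$. The covariance $\bar Q$ of $\bar u$ is positive definite on all of $[0,T]$, and hence uniformly so. Since $\mathbb E[(u-u')\bar u^\top]=S$, we can write
$$u-u'=S\bar Q^{-1}\bar u+\zeta,$$
with $\zeta$ a centered Gaussian independent of $\bar u$.

Keep $\bar u$ and $\zeta$, and reverse the sign of the first term. Since $\zeta$ is symmetric, the resulting pair has the law of $(u',u)$. It is within $C\|S\|$ of $(u,u')$ in $L^2$. Lemma 1 therefore gives
$$\|\mathbb E[gg'^\top]-\mathbb E[g'g^\top]\|\le C\|S\|.$$
By (5), $\|\dot S\|\le C\|S\|$. Since $S(0)=0$, we get $S\equiv0$.

*Positivity.* While $M\succeq0$, the gradients are conditionally independent and identically distributed given $(u_0,s,y)$. Hence $\mathbb E[gg'^\top]\succeq0$, and $\lambda_{\min}(M)$ decays at most exponentially. So $M\succ0$ throughout, and $D=Q-M$ solves (11), with $D\succ0$ for $t>0$.

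*Uniqueness.* For small $t$ the state is live. By (9) and (11), the extreme eigenvalues of $D$ satisfy
$$\dot\lambda_{\min}\ge c\sqrt{\lambda_{\min}}-C\lambda_{\min},\qquad \dot\lambda_{\max}\le C\sqrt{\lambda_{\max}}.$$
They are positive for $t>0$ and tend to zero as $t\to0$. Integrating the inequalities for their square roots gives $ct^2I\preceq D(t)\preceq Ct^2I$ for small $t$.

Apply Lemma 6 to two separating solutions. Its decay rate is at least $c/t$, so
$$1-\sqrt{\sigma(t)}\le(t_0/t)^c$$
for small $0<t_0<t$. Letting $t_0\to0$ gives $\sigma(t)=1$, and monotonicity extends this to all of $(0,T]$. Exchanging the two solutions proves that they are equal. ∎

### B.3 Proofs of the Theorems

*Proof of Theorem 1(a).* Let $\mathcal E_j$ be the event that Lemma 2 holds with $\delta=1/j$ and that Lemma 4 holds with $\tau=T,T/2,\dots,T/j$. For fixed $j$ and large $d$, its probability is at least $1-e^{-c_jN}$.

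Take any sequence of paths from these events with $j,d\to\infty$. Each is within $o(1)$ of a uniformly Lipschitz path, so a subsequence converges uniformly. By continuity of $\mathcal B$, the limit solves the joint equation. By Lemma 4, it is separating. Thus a separating solution exists, and by Lemma 7 every such sequence converges to it.

It follows that, for each tolerance, there is a fixed $j$ such that all paths in $\mathcal E_j$ are within that tolerance of the separating solution for large $d$. Otherwise we could choose a violating path for each $j$, with $d\ge j$.

Let $D_{\rm twin}=Q-M$ for this solution, and let $\psi$ be the one-hot predicted label at $\theta(T)$. Since $\frac12|\psi-\psi'|^2$ indicates disagreement, continuity proves the claim with
$$\Delta_{\rm twin}(T)=\operatorname{tr}\Phi_\psi(D_{\rm twin}(T)).$$
This is positive because $D_{\rm twin}(T)\succ0$ and the label is not almost everywhere constant in $z$. ∎

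*Proof of Theorem 1(c).* For reinitialized runs, $G_0\to I_{2k}$. Along any solution of (5), $\lambda_{\min}(G)$ decays at most exponentially. The solution therefore stays where $\mathcal B$ is locally Lipschitz, so it exists on $[0,T]$ and is unique. Lemma 2 gives convergence to it.

Exchanging the runs shows that $M$ is symmetric. The solutions started at $M(0)=\delta I$, for $0<\delta<1$, have $M\succ0$ by the positivity argument in Lemma 7. Letting $\delta\to0$ gives $M\succeq0$.

Thus $D_{\rm init}=Q-M$ solves (11), with $D_{\rm init}(0)=I$ and $0\prec D_{\rm init}\preceq Q$. Put $\Delta_{\rm init}(T)=\operatorname{tr}\Phi_\psi(D_{\rm init}(T))>0$. ∎

*Proof of Theorem 2.* For small positive times, $D_{\rm twin}\preceq D_{\rm init}$. Lemma 6 preserves this inequality, and Lemma 5 gives $\Delta_{\rm twin}\le\Delta_{\rm init}$.

During $[0,t]$, the smallest eigenvalue of $D_{\rm init}$ starts at 1 and satisfies $\dot\lambda\ge c\sqrt\lambda-C\lambda$. It is therefore bounded below independently of $t$. Also $\|D_{\rm init}\|\le\|Q\|\le C$.

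Apply Lemma 6 with $D_1=D_{\rm twin}$ and $D_2=D_{\rm init}$, starting at a time that tends to zero. This gives $\sigma(T)\ge\sigma(t)\ge(1-e^{-\kappa t})^2$. By Lemma 5,
$$\Delta_{\rm twin}(T)\ge\operatorname{tr}\Phi_\psi\big(\sigma(T)D_{\rm init}(T)\big)\ge\sigma(T)\Delta_{\rm init}(T).\qquad∎$$

*Proof of Corollary 3.* Here $\theta=V$. Up to a common sign, $g_i=a_i\omega\chi_i$, where $\chi_i=\mathbf 1\{z_i>0\}$ and $\omega\in(0,1)$ is the probability assigned to the wrong class. Thus every $\theta$ is regular and live.

The label is a fixed function of $z$ that takes both values on open sets and is locally constant almost everywhere. So the standing assumptions hold. Since $g$ is bounded and $\beta>0$, equation (2) bounds $V$ and $Q$ for all time. It remains to bound $Q$ from below.

On $\{|z|\le L\}$, the weight $\omega$ is bounded below by a constant depending on $L$. Symmetry gives $\Pr[z_i>0]=1/2$. Choosing $L$ large yields $\mathbb Eg_i^2\ge c$, so (4) gives $Q_{ii}\ge c$ for all time.

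Put $\rho^2=\lambda_{\min}(Q)/2$, and write $z=z_0+\rho\gamma$ as in Lemma 3. Given $z_0$ and $\|\gamma\|_\infty\le2$, the $\chi_i$ are independent. Each has variance at least $c$ when $|z_{0,i}|\le\rho$. Hence, for any $v$,
$$\mathbb E(v\cdot g)^2\ge c_L\sum_iv_i^2\Pr\big[|z_{0,i}|\le\rho,\ |z_0|\le L\big].$$

The variance of $u_{0,i}$ is at least $Q_{ii}/2\ge c$ and at most $C$. Given bounded $s$ and $u_{0,i}$, the other coordinates of $z_0$ have bounded conditional means and variances. For a large constant $L$, each probability above is therefore at least $c\rho$.

Now (4) gives $\dot\lambda\ge c\sqrt\lambda-C\lambda$ for $\lambda=\lambda_{\min}(Q)$. So the state stays in one compact live regular set, and Theorem 2 applies with $t=T$.

Its proof also gives $D_{\rm init}\succeq cI$ for all time. The function $\operatorname{tr}\Phi_\psi(cI)$ is positive and continuous on that compact set, which bounds $\Delta_{\rm init}$ from below. ∎

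*Proof of Theorem 4(a).* The first $J$ steps change the accumulated drift by $O(J/d)=o(1)$, so Lemma 2 still holds.

In those steps, apply (6) with $P$ projecting onto the span of the two independent inputs $\xi,\xi'$. Their Gram matrix is at least $(d/2)I$ with probability $1-e^{-cd}$. So (7) holds with $\operatorname{diag}(gg^\top,g'g'^\top)$ in place of $\mathbf g\mathbf g^\top$ for these steps.

By Lemma 3 with $\rho=\rho_0$, this matrix has conditional mean at least $cI$. The argument for (8) gives $G_n\succeq(cJ/d)I$ for all $n\ge J$, except with probability $e^{-cJ}$.

Start the doubling in Lemma 4 from $\mu_1=cJ/d$. The proof of Theorem 1(a) then applies with $J$ in place of $N$. ∎

## Appendix C: Formal Statements for Section 5

*Proof of Theorem 5.* Let $\Omega$ contain the insider's knowledge and its private coins. Let $S$ be the additional information, taking at most $2^q$ values, where $q=o(N)$.

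Let $P$ be the law of two runs that are conditionally independent given $\Omega$. These are twin runs. Let $\widetilde P$ be the law of two runs that are conditionally independent given $(\Omega,S)$.

The density of $\widetilde P$ with respect to $P$ is $\mathbf 1\{S=S'\}/p(S\mid\Omega)$, where $p$ is the conditional mass function. The probability that $p(S\mid\Omega)<\delta2^{-q}$ is at most $\delta$. So every event $\mathcal E$ satisfies
$$\widetilde P(\mathcal E)\le\delta+\delta^{-1}2^qP(\mathcal E).$$
By Theorem 1(a), the disagreement therefore tends to $\Delta_{\rm twin}(T)$ under both laws.

For an independent test input $x$, let $\bar\psi_0(x)$ and $\bar\psi_1(x)$ be the conditional means of the victim's one-hot label given $\Omega$ and given $(\Omega,S)$. The expected agreements under $P$ and $\widetilde P$ are $\mathbb E|\bar\psi_0|^2$ and $\mathbb E|\bar\psi_1|^2$. Orthogonality of conditional expectations gives
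$$\mathbb E|\bar\psi_1-\bar\psi_0|^2=\mathbb E|\bar\psi_1|^2-\mathbb E|\bar\psi_0|^2\to0 .$$

The best expected fidelity using $S$ is $\mathbb E\|\bar\psi_1\|_\infty$. This is at most $\mathbb E\|\bar\psi_0\|_\infty+o(1)=F_0+o(1)$. Finally,
$$F_0\le(\mathbb E|\bar\psi_0|^2)^{1/2}\to\sqrt{1-\Delta_{\rm twin}(T)}.\qquad∎$$

*Proof of Theorem 6.* Let $\tilde w$ be the noiseless replay that uses the victim's activation pattern at every step, and put $R_n=|w_n-\tilde w_n|$.

Stop at the first time $\nu$ at which the victim's state leaves a compact regular neighborhood of its limiting trajectory, or $R_n$ exceeds a small constant. Before $\nu$, both states lie in a compact regular set.

Let $\delta u,\delta\theta,\delta g,\delta h$ denote differences between the two runs. Expanding the squared distance gives, for $n<\nu$,
$$\mathbb E[R_{n+1}^2\mid\text{past}]\le R_n^2+\frac Cd\mathbb E\big[|\delta u||\delta g|+|\delta\theta||\delta h|\big]+\frac C{d^2}\mathbb E\big[|\xi|^2|\delta g|^2+|\delta h|^2\big]+C\varepsilon^2 .$$
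Both gradients use the same pattern, so (3) applies. Every fixed $L^p$ norm of the Gaussian $\delta u$ is $O(R_n)$. By Hölder's inequality, the right side is at most $(1+C/d)R_n^2+C\varepsilon^2$. Hence
$$\mathbb ER_{n\wedge\nu}^2\le C\varepsilon^2d=o(1)\qquad(n\le Td). \tag{12}$$
Together with Lemma 2, this gives $\Pr[\nu\le Td]\to0$. It also shows that the final disagreement of $w$ and $\tilde w$ tends to zero in probability.

A correction is needed only when the replay's own pattern differs from the victim's. By Lemma 1, this has conditional probability at most $CR_n$. By (12), the expected number of corrections before $\nu$ is at most $Cd\cdot\varepsilon\sqrt d=CN$.

If $N\to0$, then with probability $1-o(1)$ no correction is needed. This proves the last claim.

In general, take $J=\lceil C(1+N)/\alpha\rceil$ with $C$ large. With probability at least $1-\alpha/4-o(1)$, at most $J$ corrections are needed. The replay $\tilde w$ is then among at most $(2^mTd+1)^J$ candidates determined by the insider's knowledge.

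By Hoeffding's inequality, $O((J\log d+\log(1/\alpha))/\alpha^2)$ random labels estimate every candidate's fidelity to within $\alpha/8$, except with probability $\alpha/4$. The selected model therefore has expected disagreement at most $3\alpha/4+o(1)$. ∎

*Proof of Theorems 1(b) and 4(b).* If $N\to0$, each twin run has vanishing disagreement with their common uncorrected replay. The triangle inequality proves Theorem 1(b).

For an activation with bounded first and second derivatives, the chain rule gives (3) for the actual gradients, with no patterns involved. Lemma 2 and (12) then hold for the uncorrected replay whenever $N=o(d)$. The triangle inequality proves Theorem 4(b). ∎
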